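# Neural Models for Label Ranking: A Vertex-Cover Dichotomy for Hereditary Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A label ranker maps each instance to a total order over a set of labels. In the framework of Dekel, Manning and Singer it is trained on preference graphs, and a decomposition of each graph into pieces defines its error. We ask when a nonlinear scoring model can be learned from a number of examples that does not depend on the number of labels, with no margin assumption. We consider fixed networks built from analytic operations and threshold gates, whose weights and inputs are bounded unless the operations are polynomial. Every such network is learnable if the acyclic pieces have vertex covers of bounded size, as they do for the domination error. If it has no gates, it is learnable under every decomposition. Conversely, suppose that the acyclic pieces have unbounded vertex covers and that the decomposition is hereditary: its pieces are closed under relabeling and deleting labels, and are not split further. Then no sample size guarantees any error bound below 1 for all label sets, even on noise-free data generated by three rectified linear units. The results concern sample size, and we make no claim of computational efficiency.

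## 1 Introduction

This paper studies how many examples it takes to learn a total order over a very large set of labels. We work in the framework of Dekel, Manning and Singer [8]. Each training instance comes with a directed graph of preferences. A decomposition procedure cuts the graph into pieces, and a ranker is charged for the fraction of pieces that it violates. Single edges give the *disagreement* error, out-stars give the *domination* error, in-stars give the *dominated* error, and the undivided graph gives the *0–1* error. The label set may be infinite, since the labels may be structured objects such as parses.

The scores in [8] are linear in the weights. For linear scores the number of labels $k$ is statistically irrelevant, by the compression argument of Daniely and Shalev-Shwartz [7]. For nonlinear scores, uniform convergence gives bounds that grow as $\log k$ and say nothing about infinite label sets. Raman, Subedi and Tewari [16] characterize the learnability of multilabel ranking for a fixed finite label set. Brukhim et al. [6] allow infinitely many labels, but predict a single label. The bagging bounds of Montasser [15] and of Hanneke and Shaeiri [12] yield a majority vote that is correct on arbitrarily large sets of points at once. However, a majority of rankers need not be transitive.

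We determine which hereditary decompositions allow networks to be learned with a sample size independent of $k$. Our networks may use everywhere-analytic operations, such as sigmoids and softmax attention, together with threshold gates, which provide rectified linear units (ReLUs) and maxima. Weights and inputs must be bounded unless all operations are polynomial. The learner may output any total order.

| Acyclic pieces | Every such network without gates | Every such network |
|---|---|---|
| Bounded vertex cover (edges, stars) | learnable | learnable |
| Unbounded vertex cover, hereditary | learnable | fails for three ReLUs |

The second row includes the 0–1 error on arbitrary graphs, on ranked lists of subsets, and on multilabel annotations with missing labels. Thus the choice of decomposition, which does not affect learnability for linear models, decides it for ReLU networks. Our sample bound is polynomial in the size of a ReLU network of fixed depth. For general analytic operations it is finite but not explicit.

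The core of the positive result is a statement about voting. A large enough supermajority of linear rankers never produces a cycle. This goes back to Greenberg [11] and is used by Alon, Moran and Moran [2] for sorting from counterexamples; Bousquet et al. [5] use supermajorities similarly for proper classification. We prove the same for analytic scoring functions on compact domains, although these may span an infinite-dimensional space. We then show that the gates need to be guessed only on a vertex cover of each piece.

Sec. 2 defines the setting. Sec. 3 describes and analyzes the learner, Sec. 4 proves the converse, and Sec. 5 concludes.

## 2 Problem Setting

Let $\mathcal X$ and $\mathcal Y$ be finite or countably infinite sets of instances and labels. A *ranker* is a function $f:\mathcal X\times\mathcal Y\to\mathbb R$. Every total order on a countable set is induced by real scores. A *preference graph* is a finite set of directed edges between labels. The ranker $f$ *violates* a graph $H$ at $x$ if $f(x,a)\le f(x,b)$ for some edge $a\to b$ of $H$, and otherwise *satisfies* it.

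A *decomposition* $\mathcal A$ maps each graph to a nonempty finite list of subgraphs, its *pieces*. For a distribution $\mathcal D$ on pairs $(x,G)$, define
$$\operatorname{err}(f)=\Pr[f\text{ violates }H\text{ at }x],\qquad (x,G)\sim\mathcal D,\quad H\text{ uniform in }\mathcal A(G).$$
This is the expected generalized error of [8]. By drawing one piece from each training graph, a learner obtains independent pairs $(x,H)$.

A *vertex cover* of $H$ is a set of labels that meets all its edges. Let $\tau(\mathcal A)$ be the supremum, over acyclic pieces, of the size of a smallest cover. Cyclic pieces are left out because every ranker violates them. The disagreement, domination and dominated errors have $\tau=1$, and the 0–1 error has $\tau=\infty$.

We call $\mathcal A$ *hereditary* if its family of pieces is closed under relabeling and under deleting a label with its edges, and $\mathcal A(H)=\{H\}$ for every piece $H$. All four decompositions above are hereditary, with the edgeless graph counted as its own piece.

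A *network* is a finite straight-line program whose inputs are weights $\theta\in\Theta\subseteq\mathbb R^W$ and features $v\in\Phi\subseteq\mathbb R^p$. Each step is one of the following:

- an *operation*, which applies a real-analytic function $\mathbb R^j\to\mathbb R$ to earlier values;
- a *gate*, which computes $\mathbf 1[z>0]$ for an earlier value $z$.

The last value is the score $F(\theta,v)$. The network is *admissible* if $\Theta$ and $\Phi$ are compact boxes, or if all its operations are polynomials. A ReLU is $z\cdot\mathbf 1[z>0]$, so ReLU networks are admissible without any bounds.

With $U$ gates, let $\sigma(\theta,v)\in\{0,1\}^U$ be the *pattern* of gate outputs. Replacing these outputs by a constant pattern $\sigma$ gives an analytic function $F_\sigma$, called a *branch*. Thus $F(\theta,v)=F_{\sigma(\theta,v)}(\theta,v)$.

A known feature map $\phi:\mathcal X\times\mathcal Y\to\Phi$ defines the rankers $f_\theta(x,y)=F(\theta,\phi(x,y))$. The network is *learnable under $\mathcal A$* if for each $\epsilon>0$ there is a sample size with the following property. For all $\mathcal X,\mathcal Y,\phi$, some learner outputs a ranker $\hat f$ such that, for every $\mathcal D$,
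$$\mathbb E\operatorname{err}(\hat f)\le\inf_\theta\operatorname{err}(f_\theta)+\epsilon .\tag{1}$$
The output need not be of the form $f_\theta$. We call $\mathcal D$ *realizable* if some $f_\theta$ has zero error.

Finally, a *constraint* is a condition on $\theta$ of the form $F(\theta,v)>F(\theta,v')$ or $\sigma(\theta,v)=\sigma_0$. Let $d\ge1$ bound the number of constraints that $\Theta$ can shatter. By Sauer's lemma, $n$ constraints admit at most
$$\Pi(n)=\big(e(1+n/d)\big)^d$$
truth assignments.

Every admissible network has a finite $d$. On compact boxes the constraints are uniformly definable from restricted analytic functions. That structure is o-minimal [9], and definable families in o-minimal structures have finite VC dimension [14]. In the polynomial case, let $D\ge1$ bound the degree in $\theta$ of all values in all branches. A constraint is decided by the signs of at most $3\cdot4^U$ polynomials. Since $n\ge W$ such polynomials have at most $(8eDn/W)^W$ sign patterns [10], we may take $d=O(W(U+\log 2D))$.

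## 3 Learning a Total Order

A *population* is a finitely supported distribution $\mu$ on $\Theta$. Call $\gamma\in(0,1]$ a *cycle constant* of the network if the following holds. For every population $\mu$ and all functions $h_i=F_{\sigma_i}(\cdot,v_i)$, $1\le i\le n$, with $v_i\in\Phi$ and $h_{n+1}=h_1$,
$$\max_i\ \mu\{\theta:h_i(\theta)\le h_{i+1}(\theta)\}\ \ge\ \gamma .\tag{2}$$
The constant may not depend on $n$.

Fix a smallest vertex cover of each piece. If $f_\theta$ satisfies $H$ at $x$, let $C_\theta(x,H)$ consist of the constraints expressing the edges of $H$, together with those recording the patterns of $\theta$ at the labels of the cover. Otherwise let $C_\theta(x,H)$ be empty. Also fix a rule $\hat\theta$ that returns a solution of any satisfiable finite set of constraints.

The learner is given in Fig. 1. Its outer structure, enumeration followed by validation, follows Hopkins et al. [13].

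> **INPUT:** samples $S=\{(x_i,H_i)\}_{i=1}^m$ and $S'$, and a cycle constant $\gamma$.
>
> **INITIALIZE:** Set $\eta=\gamma/5$. List the distinct sequences $(C_\theta(x_i,H_i))_{i=1}^m$ for $\theta\in\Theta$. In the realizable case, use only those $\theta$ that satisfy all of $S$.
>
> **ITERATE:** For each listed sequence $(C_1,\dots,C_m)$:
>
> 1. Let $\mu$ be the law of $\hat\theta(\bigcup_{i\in T}C_i)$, for a uniformly random subset $T$ of $\{1,\dots,m\}$.
> 2. Call $y$ *settled* at $x$ if some value of $\sigma(\theta,\phi(x,y))$ has $\mu$-probability at least $1-\eta$.
> 3. *Accept* $a\to b$ at $x$ if $a$ or $b$ is settled and $\mu\{f_\theta(x,a)>f_\theta(x,b)\}\ge1-\eta$.
> 4. Form a candidate by extending the accepted edges at each $x$ to a total order.
>
> **OUTPUT:** the candidate with the fewest violations on $S'$.

Figure 1: A supermajority learner for label ranking.

**Theorem 1** *Every admissible network has a cycle constant $\gamma$. Let $\tau(\mathcal A)\le\tau$ with $1\le\tau<\infty$, let $0<\epsilon<1$, and put*
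$$M=d\left(\frac1\gamma\log\frac2\gamma+U+\log\frac{2\tau}{\epsilon}\right).$$
*The learner of Fig. 1 achieves Eq. (1) with $O(M/\epsilon)$ examples in the realizable case and $O(M/\epsilon^3)$ examples in general. If the network has no gates, the same holds for every decomposition, with $\tau$ replaced by 1. If the operations are polynomial, one may take $\gamma=1/(N+1)$, where $N\le\binom{W+D}{D}$ is the dimension of the span of the functions $F_\sigma(\cdot,v)$.*

The proof uses four lemmas. The first is a version of the bagging bounds of [12, 15], and we include a short proof for completeness.

**Lemma 1** *Let $C_1,\dots,C_{m+1}$ be independent, identically distributed finite sets of constraints, all satisfied by a fixed $\theta^\star$. Build $\mu$ from the first $m$ sets as in step 1. For $0<\eta<1$, the probability that some constraint of $C_{m+1}$ fails with $\mu$-probability above $\eta$ is $O\big(d\log(2/\eta)/(\eta m)\big)$.*

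**Proof** Fix the $m+1$ sets. Call $i$ exceptional if some $z_i\in C_i$ fails with probability above $\eta$ under the population built from the other $m$ sets. Let $b$ be the number of exceptional indices.

Draw a uniform subset $T$ of $\{1,\dots,m+1\}$. Let $V$ be the set of exceptional $i$ for which $\hat\theta(\bigcup_{j\in T}C_j)$ fails $z_i$. Conditioning on $i\notin T$ shows that $\mathbb E|V|\ge\eta b/2$.

The set $V$ takes at most $\Pi(b)$ values. It is always disjoint from $T$, so each value $V_0$ has probability at most $2^{-|V_0|}$. Hence $\mathbb E\,2^{|V|}\le\Pi(b)$, and Jensen's inequality gives
$$\eta b/2\le d\log_2\big(e(1+b/d)\big).$$
Therefore $b=O(d\log(2/\eta)/\eta)$. By symmetry, the probability in question is $\mathbb E\,b/(m+1)$. ∎

The next lemma is the main step. It says that boundedly many members of an analytic family control all the others pointwise, however the members are scaled.

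**Lemma 2** *Let $\Psi(c,\theta)$ be real-analytic on a neighborhood of a compact set $\Omega\times\Theta$. There are constants $s,K\ge1$ such that every finite family $g_e=w_e\Psi(c_e,\cdot)$, with $w_e\in\mathbb R$ and $c_e\in\Omega$, has a subfamily $B$ of size at most $s$ satisfying*
$$\max_e|g_e(\theta)|\le K\max_{b\in B}|g_b(\theta)|\qquad\text{for all }\theta\in\Theta.\tag{3}$$

We use three standard facts about the ring of convergent real power series.

- It is Noetherian.
- Each ideal $I$ equals $\bigcap_n(I+\mathfrak m^n)$, where $\mathfrak m$ is the maximal ideal (Krull).
- The Grauert–Hironaka division theorem holds (see [4]). Give the variables positive weights and order monomials by weight, breaking ties lexicographically. Call the least monomial of a nonzero series *initial*. Given nonzero $P_1,\dots,P_r$, every series can be written as $\sum_iQ_iP_i+R$, with $Q_i$ and $R$ convergent, so that no monomial of $R$ is divisible by the initial monomial of any $P_i$.

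The device of treating normalized coefficients as new parameters comes from Denef and van den Dries [9].

**Proof** It suffices to prove the claim on a product neighborhood of each point of $\Omega\times\Theta$. Indeed, finitely many of these cover the set, and we can take the union of their subfamilies. Move the point to the origin and suppose that the local claim fails. Then for each integer $\nu$ there is a family with all $|c_e|<1/\nu$ for which Eq. (3) fails on $|\theta|<1/\nu$ with $s=K=\nu$.

We repeatedly pass to subsequences of these families. Write $X\lesssim Y$ if $X$ is at most a constant times $Y$, for all large $\nu$ in the current subsequence, all members $e$, and all $|\theta|<1/\nu$.

At stage $r$ we have the following objects that depend on $\nu$: members $b_1,\dots,b_r$, positive numbers $\rho_1,\dots,\rho_r$, and a vector $u$ of fixed length that tends to $0$. We also have fixed convergent series $P_1(u,\theta),\dots,P_r(u,\theta)$ and
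$$R(u,c,\theta)=\sum_\alpha a_\alpha(u,c)\,\theta^\alpha .$$
The series $P_i(0,\theta)$ is nonzero, with initial monomial $\theta^{\alpha_i}$ for unit weights. No monomial of $R$ is divisible by any $\theta^{\alpha_i}$. With $g^*_r(\theta)=\max_{i\le r}|g_{b_i}(\theta)|$, we maintain for all $i\le r$:

(a) $|\rho_iP_i(u,\theta)|\lesssim g^*_r(\theta)$;

(b) $|g_e(\theta)-w_eR(u,c_e,\theta)|\lesssim g^*_r(\theta)$;

(c) $|w_ea_\alpha(u,c_e)|\lesssim\rho_i$ for each fixed $\alpha$.

At stage $0$ take $R=\Psi$ and $g_0^*=0$. We show that every stage has a successor.

*A finite expansion.* Choose $q$ so that the $a_\alpha$ with $|\alpha|\le q$ generate the ideal of all the coefficients. Let $\Gamma$ be the set of $\alpha$ with $|\alpha|\le q$ and $a_\alpha\ne0$. Every partial sum of $\sum_{|\alpha|>q}a_\alpha\theta^\alpha$ lies in the ideal generated by the products $a_\alpha\theta^\beta$ with $\alpha\in\Gamma$ and $|\beta|=q+1$. By Krull's theorem, so does the whole sum. Therefore
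$$R=\sum_{\alpha\in\Gamma}a_\alpha T_\alpha,\qquad T_\alpha(u,c,\theta)=\theta^\alpha+(\text{terms of degree above }q\text{ in }\theta).$$

*A new divisor.* Let $\rho_{r+1}$ be the maximum of $|w_ea_\alpha(u,c_e)|$ over $e$ and $\alpha\in\Gamma$, and let $b=b_{r+1}$ attain it. Suppose that $\Gamma$ is empty, or that $\rho_{r+1}=0$ for infinitely many $\nu$. Then (b) gives Eq. (3) with $r$ members and a fixed constant, contrary to the choice of the families.

So we may assume that $\rho_{r+1}>0$. The vector $\lambda$ with entries $\lambda_\alpha=w_ba_\alpha(u,c_b)/\rho_{r+1}$ has maximum norm 1. Pass to a subsequence on which it converges to some $\lambda^0\ne0$. Put $u'=(u,c_b,\lambda-\lambda^0)$, which tends to $0$, and define
$$P_{r+1}(u',\theta)=\sum_{\alpha\in\Gamma}\lambda_\alpha T_\alpha(u,c_b,\theta).$$
This is a fixed convergent series in $(u',\theta)$. The initial monomial $\theta^{\alpha_{r+1}}$ of $P_{r+1}(0,\theta)$ has $\alpha_{r+1}\in\Gamma$, so it is divisible by no earlier $\theta^{\alpha_i}$. Since $\rho_{r+1}P_{r+1}=w_bR(u,c_b,\theta)$, property (b) gives (a) at stage $r+1$. Property (c) gives $\rho_{r+1}\lesssim\rho_i$ for $i\le r$.

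*A new remainder.* Give the variables $\theta$ weight 1, and give $u'$ and $c$ a weight larger than every $|\alpha_i|$. The initial monomial of $P_i$ is then $\theta^{\alpha_i}$. Divide to obtain $T_\alpha=\sum_{i\le r+1}Q_{\alpha i}P_i+R_\alpha$, and set $R'=\sum_{\alpha\in\Gamma}a_\alpha R_\alpha$. No monomial of $R'$ is divisible by any $\theta^{\alpha_i}$. The $Q_{\alpha i}$ are bounded near the origin, so at $(u',c_e,\theta)$,
$$|w_e(R-R')|\lesssim\rho_{r+1}\sum_i|P_i|\lesssim\sum_i\rho_i|P_i|\lesssim g^*_{r+1}.$$
This gives (b) for $R'$. Each coefficient of $R'$ is a combination of the $a_\alpha$, $\alpha\in\Gamma$, with convergent multipliers. Its product with $w_e$ is thus $\lesssim\rho_{r+1}$ in absolute value, which gives (c).

We obtain an infinite sequence of monomials $\theta^{\alpha_i}$, none divisible by an earlier one. This contradicts Dickson's lemma. ∎

To pass from maxima to sums we use a random rescaling. The link between the two is familiar from coresets [17], and exponential rescaling is a standard tool in sketching [3].

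**Lemma 3** *Every admissible network has a cycle constant. In the polynomial case $1/(N+1)$ is one.*

**Proof** Put $\Delta_i=h_i-h_{i+1}$, so that $\sum_i\Delta_i=0$. In the polynomial case, Carathéodory's theorem gives a convex combination of at most $N+1$ of the $\Delta_i$ that vanishes identically. At every $\theta$ one of these is nonpositive, and Eq. (2) follows.

In the compact case, apply Lemma 2 to each of the $4^U$ functions $F_\sigma(\theta,v)-F_{\sigma'}(\theta,v')$, with $c=(v,v')$. Taking unions gives constants $s,K$ that serve all finite families of scaled differences of branches. Draw independent standard exponential variables $\xi_i$. Let $B$ be a nonempty set of at most $s$ indices that satisfies Eq. (3) for $g_i=\Delta_i/\xi_i$.

Fix $\theta$, and suppose that $Z=\sum_i|\Delta_i(\theta)|$ is positive. Consider the events
$$|g_i(\theta)|>K\max_{j\ne i}|g_j(\theta)| .$$
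They are disjoint, and the $i$th forces $i\in B$. A minimum of independent exponentials is exponential with the sum of their rates, so the $i$th event has probability
$$\frac{|\Delta_i(\theta)|}{|\Delta_i(\theta)|+K(Z-|\Delta_i(\theta)|)}\ge\frac{|\Delta_i(\theta)|}{KZ}.$$
The negative values $\Delta_i(\theta)$ contribute $Z/2$ to $Z$. Hence, with probability at least $1/(2K)$, some $i\in B$ has $\Delta_i(\theta)\le0$. When $Z=0$ this holds surely.

Average over $\theta\sim\mu$. For some value of $B$, the union of the sets $\{\Delta_i\le0\}$ over $i\in B$ has $\mu$-measure at least $1/(2K)$. Thus Eq. (2) holds with $\gamma=1/(2Ks)$. ∎

**Lemma 4** *For every population and every $x$, the edges accepted in step 3 contain no directed cycle.*

**Proof** Suppose that there is a cycle, and list its settled labels in order as $y_1,\dots,y_n$. Every accepted edge has a settled endpoint. So $n\ge1$, and each $y_i$ reaches the next by one or two accepted edges.

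Let $h_i$ be the branch given by the dominant pattern at $y_i$. It equals $f_\theta(x,y_i)$ outside a set of $\mu$-measure at most $\eta$. A union bound over two edges and two labels gives $\mu\{h_i\le h_{i+1}\}\le4\eta<\gamma$ for every $i$. This contradicts Eq. (2). ∎

**Proof of Theorem 1** Lemma 3 supplies $\gamma$, and Lemma 4 shows that step 4 can be carried out. Fix $\theta^\star$ whose error is within $\epsilon/4$ of the infimum, and is zero in the realizable case. Consider the candidate formed from the sets $C_{\theta^\star}(x_i,H_i)$.

Let $(x,H)$ be a new pair that $f_{\theta^\star}$ satisfies. Suppose that each constraint of $C_{\theta^\star}(x,H)$ fails with $\mu$-probability at most $\eta$. Then every label in the cover of $H$ is settled, so every edge of $H$ is accepted, and the candidate satisfies $H$. By Lemma 1, a sample size
$$m=O\!\left(\frac{d\log(2/\gamma)}{\gamma\epsilon}\right)$$
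makes the expected error of this candidate at most $\operatorname{err}(f_{\theta^\star})+\epsilon/4$.

A listed sequence is determined by the set of satisfied pieces and by the patterns on the covers of the acyclic pieces. The number $n$ of candidates is therefore at most $2^m\,\Pi(m\tau2^U)$. The first factor is absent in the realizable case. The second is absent when $U=0$, whatever the covers are. Its logarithm is $O(M)$.

By the inequalities of Hoeffding and Bernstein, if the best of $n$ candidates has error $\beta$, then the one selected on $S'$ has expected error at most
$$\min\left\{\beta+O\Big(\sqrt{\log(2n)/|S'|}\Big),\ \ 2\beta+O\big(\log(2n)/|S'|\big)\right\}.$$
In general $\log(2n)=O(M/\epsilon)$, and the first bound requires $|S'|=O(M/\epsilon^3)$. In the realizable case $\log(2n)=O(M)$, and the second requires $|S'|=O(M/\epsilon)$. ∎

In a ReLU network the degree $D$ is at most the number of layers. At fixed depth the bound is therefore polynomial in $W$ and $U$.

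## 4 Lower Bounds

All three constructions below use the *three-ReLU network*
$$F(\theta,v)=\sum_{i=1}^3c_i\,[\langle w_i,v\rangle]_+,$$
with all weights in $[-1,1]$ and $v\in[0,1]^3$. A *matching* is a set of disjoint edges. A *chain* is a transitive tournament. A *biclique* consists of all edges from one set of labels to a disjoint set. None of these needs to involve every label.

**Theorem 2** *Let $\mathcal A$ be hereditary with $\tau(\mathcal A)=\infty$. For every $m$ and $\epsilon>0$ there are a single instance, a finite label set and a feature map with the following property. Every learner that outputs a ranker from $m$ examples, even a randomized one, has expected error at least $1-\epsilon$ on some distribution realizable by the three-ReLU network. Moreover, for the 0–1 error on matchings or on chains with at most $\tau$ labels each, guaranteeing error $1/2$ for this network requires $\Omega(\log\tau)$ examples.*

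We first turn unavoidable violations into a sample bound, adapting the argument against proper learning in [7].

**Lemma 5** *Fix an instance, rankers $f_1,\dots,f_L$, and a distribution $Q$ on pieces of a hereditary decomposition. Suppose that each piece $H$ in its support comes with disjoint label sets $V_1,\dots,V_L$ such that $f_j$ satisfies $H-V_j$. Suppose also that every possible output of a learner violates $H\sim Q$ with probability at least $\beta$. Then, on some distribution for which some $f_j$ has zero error, the learner's expected error after $m$ examples is at least $\beta-4L^{-1/(m+1)}$.*

**Proof** Put $p=L^{-1/(m+1)}$ and draw a target index $J$ uniformly. To generate an example, draw $H\sim Q$. Independently draw a set $A$ that contains $J$ and contains each other index independently with probability $p$. Present $H-\bigcup_{j\in A}V_j$. This is a piece, and $f_J$ satisfies it.

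Reveal $H$ and $A$ for each training example. Given this information, $J$ is uniform on the intersection $A^*$ of the $m$ sets. Since $|A^*|-1$ is binomial with parameters $L-1$ and $p^m$,
$$\mathbb E\,\frac1{|A^*|}\le\frac1{Lp^m}=p .$$
The output violates a new $H$ with probability at least $\beta$. When it does, choose a violated edge. This edge meets at most two of the sets $V_j$, and each of their indices lies in the new $A$ with conditional probability at most $p+1/|A^*|$. The expected error, averaged over $J$, is thus at least $\beta-4p$. ∎

We now define the rankers. The labels are integer triples $(t,h,h')$ with $0\le t\le L$ and *heights* $1\le h'<h\le R$. For $1\le j\le L$ let
$$f_j(t,h,h')=\begin{cases}h&\text{if }j\le t,\\ h'&\text{if }j>t.\end{cases}$$
With the features $v=\frac1{LR}\big(h',\,(h-h')t,\,(h-h')L\big)$ we have
$$\frac{f_j}{LR}=[v_1]_++\Big[v_2-\frac{j-1}Lv_3\Big]_+-\Big[v_2-\frac jLv_3\Big]_+ ,$$
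so the three-ReLU network realizes each $f_j$ up to a positive factor.

For heights $z=(z_1>z_2>z_3>z_4)$, define the edges of *type* $t$ by
$$e_t(z):(t-1,z_1,z_3)\to(t,z_2,z_4)\quad(1\le t\le L),\qquad e_0(z):(L,z_2,z_4)\to(0,z_1,z_3).$$
Then $f_j$ violates $e_t(z)$ exactly when $j=t$. Any heights $h_0>\dots>h_L>h'_0>\dots>h'_L$ give a cycle with one edge of each type:
$$(0,h_0,h'_0)\to(1,h_1,h'_1)\to\dots\to(L,h_L,h'_L)\to(0,h_0,h'_0).\tag{4}$$
Every ranker violates an edge of this cycle.

**Lemma 6** *Let $L\ge1$ and $\beta<1$. For each of the three families of matchings, chains and bicliques, there are an $R$ and a distribution $Q$ on that family with the following properties. Every ranker violates $H\sim Q$ with probability at least $\beta$, and each $H$ has disjoint sets $V_j$ such that $f_j$ satisfies $H-V_j$.*

**Proof** *Matchings and chains.* Place $n$ copies of the cycle (4) in disjoint intervals of heights. Choose one edge from each, uniformly and independently, and let $V_j$ contain the endpoints of the chosen edges of type $j$. Every ranker violates the resulting matching with probability at least
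$$1-\big(1-1/(L+1)\big)^n.\tag{5}$$
To obtain a chain, add all edges from chosen labels in higher intervals to chosen labels in lower ones. Every $f_j$ satisfies the added edges.

*Bicliques.* Put $q=2L+4$. Take sets of heights $I_1,\dots,I_q$, each of size $n$ and each entirely above the next. To each type assign a quadruple of indices:
$$\mathbf i^0=(1,\,2,\,q-1,\,q),\qquad \mathbf i^t=(2,\,2t+1,\,2t+2,\,q-1)\quad(1\le t\le L).$$
Write $I_{\mathbf i}=I_{i_1}\times\dots\times I_{i_4}$. Collect the edges $e_t(z)$ with $z\in I_{\mathbf i^t}$, over all $t$. Let $H$ be the biclique from all their tails to all their heads. The two sides are disjoint, because exactly the tails have their larger height in $I_2$.

Under $f_j$, a tail of type $s$ has its score in $I_{2s+2}$ if $1\le s\le j$, and in $I_2$ otherwise. A head of type $t$ has its score in $I_{2t+1}$ if $t\ge j$, and in $I_{q-1}$ otherwise. So $f_j$ violates an edge of $H$ only when $s=t=j$. We take $V_j$ to be the set of tails of type $j$.

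There are finitely many such bicliques and finitely many orderings of the labels. By the minimax theorem, it suffices to show that for suitable $n$ and $R$, every *random* ranker violates one of these bicliques with probability at least $\beta$. We homogenize the random ranker by Ramsey's theorem, as Alon et al. [1] do for private learners.

Let $\chi_t(z)$ indicate that $e_t(z)$ is violated. Given five heights and $1\le r\le4$, omit the $r$th or the $(r+1)$th largest to get two quadruples $z,z'$ that differ only in position $r$. Color the five-element set by the list of probabilities $\Pr[\chi_t(z)\ne\chi_t(z')]$, over all $t$ and $r$, rounded down to multiples of $1/n$. The number of colors depends only on $n$ and $L$. Hence, for a large enough $R$ that does not depend on the ranker, there is a monochromatic set of $qn$ heights. Split it into $I_1,\dots,I_q$.

For an increasing quadruple $\mathbf i$, let $Y_t(\mathbf i)$ be the average of $\chi_t$ over $I_{\mathbf i}$. We claim that for all increasing $\mathbf i,\mathbf i'$,
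$$\mathbb E\,|Y_t(\mathbf i)-Y_t(\mathbf i')|\le8\sqrt{3/n}.\tag{6}$$

First suppose that $\mathbf i$ and $\mathbf i'$ differ in one position, and fix the heights in the other three. The difference of the two averages is $\sum_zc_z\chi_t(z)$, with $n$ coefficients equal to $1/n$ and $n$ equal to $-1/n$. Since the coefficients sum to zero,
$$\mathbb E\Big(\sum_zc_z\chi_t(z)\Big)^2=-\frac12\sum_{z\ne z'}c_zc_{z'}\Pr[\chi_t(z)\ne\chi_t(z')].$$
All these probabilities lie within $1/n$ of one number $\rho\in[0,1]$. Replacing them by $\rho$ gives $\rho/n$, and changes the right side by at most $2/n$. So the expected absolute difference is at most $\sqrt{3/n}$, and this persists after averaging over the other three heights. Any increasing quadruple can be moved to $(1,2,3,4)$ by changing its positions from left to right. Thus any two are at most eight moves apart, which proves Eq. (6).

Now draw the $2L+2$ heights of the cycle (4) independently and uniformly from $I_1,\dots,I_{2L+2}$, in that order. Its edge of type $t$ is $e_t(z)$ with $z$ uniform on $I_{\mathbf j^t}$, for some increasing quadruple $\mathbf j^t$. Some edge of the cycle is always violated, so $\sum_tY_t(\mathbf j^t)\ge1$ for every ranker. If the ranker satisfies $H$, then $\sum_tY_t(\mathbf i^t)=0$. Markov's inequality and Eq. (6) give
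$$\Pr[H\text{ is satisfied}]\le8(L+1)\sqrt{3/n},$$
which is at most $1-\beta$ for large $n$. ∎

**Proof of Theorem 2** The endpoints of a maximal matching form a vertex cover. So the acyclic pieces contain arbitrarily large matchings $\{a_i\to b_i\}$. By Ramsey's theorem, for any $n$ we can find $2n$ such edges for which the directed edges between $\{a_i,b_i\}$ and $\{a_j,b_j\}$ follow the same pattern for all $i<j$.

- If the $a$'s are adjacent to one another, they induce a chain. The same holds for the $b$'s.
- Otherwise, if some $a_i$ is adjacent to some $b_j$ with $i\ne j$, then $n$ of the $a$'s and $n$ of the $b$'s, taken from opposite halves, induce a biclique.
- Otherwise the matching is induced.

One case occurs for infinitely many $n$. By heredity, the pieces include all chains, all bicliques or all matchings. Apply Lemmas 5 and 6 with $L\ge(8/\epsilon)^{m+1}$ and $\beta=1-\epsilon/2$.

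For the last claim, take $L=16^{m+1}$ and $n=2(L+1)$ in Eq. (5). The expected error is at least $1-e^{-2}-1/4>1/2$, and each piece has at most $4(16^{m+1}+1)$ labels. ∎

Theorems 1 and 2 together give the dichotomy.

**Corollary 1** *Let $\mathcal A$ be hereditary. Every admissible network is learnable under $\mathcal A$ if and only if $\tau(\mathcal A)<\infty$.*

The obstruction in Theorem 2 is transitivity. On realizable data, Lemma 1 with $\eta=1/3$ shows that the pairwise majority vote satisfies a new piece with probability $1-O(d/m)$, under any decomposition. The preferences can be predicted accurately, and the target is a ranker, yet no learner can produce an accurate ranker.

The freedom to output a ranker outside the network's class is necessary in Theorem 1, even without gates. Take $\Theta=[0,1]$, the score $v_1+v_2\theta+v_3\theta^2$, and $\theta_j=(j-\frac12)/L$. Form an out-star from a label of score $0$ to $L$ labels of scores $(2L)^{-2}-(\theta-\theta_j)^2$. Every $\theta$ violates this star, while $\theta_j$ violates only its $j$th edge. By Lemma 5, a learner that returns a weight vector needs $\Omega(\log k)$ examples under the domination error. This is the phenomenon found in [7].

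The result for analytic networks without gates also needs its boundedness assumption. With unbounded features, one steep sigmoid approximates every $f_j$ to within $1/4$. This preserves all the edges that $f_j$ satisfies, so the proof of Theorem 2 applies.

## 5 Summary

We asked when label ranking with nonlinear scores is possible with a sample size independent of the number of labels. For hereditary decompositions, all admissible networks are learnable exactly when the acyclic pieces have bounded vertex covers. Admissible networks without gates are learnable under every decomposition, because large supermajorities of analytic rankers on a compact domain, or of polynomial rankers, are acyclic.

Three questions remain open. Our bound for ReLU networks is exponential in the depth, and a polynomial bound may be possible. The cycle constant of an analytic network comes from a compactness argument, and we have no explicit estimate for it. Finally, we do not know whether sigmoid networks with unbounded weights and inputs are learnable under the domination error.
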